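# The Smallest Attainable Bias of Bayesian Predictive Information Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive information criterion uses $n$ independent observations to estimate the expected log score of a fitted Bayesian model. We determine how small its bias can be. The model is any nontrivial family on a compact cube whose log likelihood is sufficiently smooth in the parameter. It need not be identifiable or correctly specified. The worst case is taken over all priors and over all true distributions satisfying a tail condition.

For both the posterior averaged score and the posterior predictive score, the minimax bias is $2^{-n+o(n)}$ in every such model. For the score at a future sample size $b\ge n$, with $b=O(n)$, the minimax bias is, up to a factor $e^{o(n)}$, the probability that a simple random walk of $b$ steps ends at or above $n$. One explicit criterion, a signed combination of Bayesian bootstrap cross-validation scores, attains these rates.

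We do not prove that this criterion is consistent from a single sample. We do determine the minimax root mean squared error for hierarchical models with $N$ groups, bounded conditional prior densities and a bounded effective number of hyperparameters. With $n\sim\alpha\log_2N$ observations per group, the error for the fitted model is $N^{-\min(\alpha,1/2)+o(1)}$.

# 1 Introduction

Model selection by Kullback-Leibler (K-L) discrepancy has developed largely as a theory of bias correction. The line runs from AIC (Akaike, 1973) through TIC (Takeuchi, 1976) and GIC (Konishi and Kitagawa, 1996) to the Bayesian criteria DIC (Spiegelhalter et al., 2002), BPIC (Ando, 2007) and WAIC (Watanabe, 2010). Each corrects an in-sample score for the double use of the data, and each is justified by showing that the remaining bias is small.

Zhou (2011) argues that the objects to be compared are the *fitted* models, with their priors taken into account and with misspecification allowed. That thesis studies the posterior averaged score and the posterior predictive score. For each it derives a criterion, PAIC and PPIC respectively, with bias $o(1/n)$ when the posterior mode is unique and nondegenerate. It also proposes a predictive Bayes factor for comparing fitted models.

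### The goal of the study

How far can bias correction be carried? The score of the fitted model involves $n+1$ observations, $n$ for fitting and one for testing, and only $n$ are available. The evidence that a future sample would give about two fitted models involves still more. We ask for the smallest bias attainable for these targets by any criterion.

For smooth models the answer, at exponential order, does not depend on the model. Every such model is exactly as hard to assess as a coin-tossing model.

The size of the bias matters most in hierarchical models, where sampling errors average out over groups and biases need not. There the same analysis gives the best attainable accuracy.

### The structure of the article

Section 2 reviews earlier work, defines the criterion and bounds its bias and second moment. Section 3 proves that its bias is optimal. Section 4 treats hierarchical models. Section 5 discusses the scope of the results.

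### Notation

Let $y_1,y_2,\ldots$ and $\tilde y$ be independent with distribution $P$. Only $y=(y_1,\ldots,y_n)$ is observed. The model is $g(x|\theta)>0$, with $\ell(x,\theta)=\log g(x|\theta)$. A prior $\pi$ is any probability measure on $\Theta$, and it may depend on $n$. For a list $x=(x_1,\ldots,x_b)$, repetitions allowed, $\pi_x$ is the posterior proportional to $\prod_i g(x_i|\theta)\,\pi(d\theta)$.

Throughout, $u$ is either one of the scores
$$u^{A}(x,\mu)=\int\ell(x,\theta)\,\mu(d\theta),\qquad u^{P}(x,\mu)=\log\int g(x|\theta)\,\mu(d\theta).$$
For $b\ge n\ge2$ the target is
$$\eta_b=E\{u(\tilde y,\pi_{y_1,\ldots,y_b})\mid y\}.$$
Thus $\eta_n$ is the target of PAIC when $u=u^A$ and of PPIC when $u=u^P$.

We use the following conditions.

**C1.** $\Theta=[0,1]^p$, and $\ell(x,\cdot)$ is $s$ times continuously differentiable. Put
$$M(x)=\max\Big\{1,\ \max_{|\nu|\le s}\sup_\theta|\partial_\theta^\nu\ell(x,\theta)|\Big\}.$$

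**C2.** The truth belongs to $\mathcal P=\{P:E_P\exp[(M/K)^\gamma]\le2\}$, where $K\ge1$, $\gamma>0$ and
$$\rho=(1+1/\gamma)\,p/s<1.$$

**C3.** There are $\theta_0,\theta_1$ and sample points $x_0,x_1$ at which the ratio $g(\cdot|\theta_1)/g(\cdot|\theta_0)$ takes different values. The point masses at $x_0,x_1$ belong to $\mathcal P$.

C3 excludes trivial models and is used only for lower bounds. If $M$ is bounded on the support of the data, C2 requires only $s>p$. This covers logistic regression, normal mixtures and smooth neural networks with bounded data. Smoothly parametrized exponential families such as normal linear regression are also covered for data with exponential tails. No condition is placed on the posterior mode or the information matrices.

For real $0\le k\le a$ define
$$\Lambda_a(k)=\sup_{\tau\ge0}\{k\tau-a\log\cosh\tau\}=\frac{a+k}2\log\Big(1+\frac ka\Big)+\frac{a-k}2\log\Big(1-\frac ka\Big).$$
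This function increases in $k$ and decreases in $a$, and $\Lambda_a(a)=a\log2$. Up to a factor polynomial in $a$, $e^{-\Lambda_a(k)}$ is the probability that a simple random walk of $a$ steps ends at or above $k$. For $a\le b+1$, changing $a$ and $k$ by bounded amounts changes $\Lambda_a(k)$ by $O(\log b)$. We use this without further comment.

Finally, put
$$w_b=\exp(Cb^\rho\log b).$$
The constant $C$ may change from line to line. It depends only on the model and the constants in the conditions, never on the prior, on $P$ or on the sample sizes. Powers of $b$ are absorbed in $w_b$. The symbol $[t^b]$ extracts a power series coefficient.

# 2 Bayesian Bootstrap Information Criterion

## 2.1 K-L based criteria and their bias

### Penalized criteria and cross-validation

Classical bias corrections come from asymptotic expansions, and further terms can be removed under further regularity (Konishi and Kitagawa, 2003). WAIC extends first-order unbiasedness to singular models (Watanabe, 2010). In regular models with a fixed prior its bias is $O(n^{-2})$ (Watanabe, 2015). Strong priors require a modified penalty (Iba and Yano, 2022).

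Leave-one-out cross-validation is unbiased for the score at sample size $n-1$. Section 3.2 shows that its bias for $\eta_n$ does not tend to zero uniformly over priors. Gelman, Hwang and Vehtari (2014) discuss the additional difficulties in hierarchical models.

### Binomial data

With binomial data the expectation of any statistic is a polynomial of degree at most $n$, so bias correction is polynomial approximation (Jiao, Han and Weissman, 2017). Davezies, D'Haultfœuille and Laage (2021) use Chebyshev polynomials to approximate a target of degree $n+1$ in panel logit models. Chen and Lei (2026) meet the same obstruction in binomial risk estimation.

Newman and Rivlin (1976) show that a random walk tail governs the approximation of $z^b$ by polynomials of lower degree. Tian, Kong and Valiant (2017) and Vinayak et al. (2019) study populations of $N$ binomial parameters, where the scale $n\asymp\log N$ appears.

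Our lower bounds build on these ideas and on the moment matching method of Lepski, Nemirovski and Spokoiny (1999). The main new fact is the matching upper bound: the binomial limit can be attained for general sample spaces, smooth models and arbitrary priors.

## 2.2 The criterion

A *Bayesian bootstrap resample* of size $b$ from $j$ points repeats those points with multiplicities drawn uniformly from the $\binom{b+j-1}{j-1}$ vectors of nonnegative integers with sum $b$ (Rubin, 1981; Lo, 1988).

For $1\le j\le n-1$, choose $j$ of the observations and fit the model to such a resample. Score the fit with $u$ at one of the other $n-j$ observations. Let $\mathrm{CV}_j$ be the average of this score over all choices. For $1\le k\le n-1$ define
$$\hat\eta_{b,k}=\sum_{j=1}^kc_j\,\mathrm{CV}_j,\qquad c_j=(-1)^{k-j}\frac{j}{b+j}\binom kj\binom{k+j-1}{k}.\tag{2.1}$$
On the deviance scale, we call $-2n\hat\eta_{n,k}$ the Bayesian bootstrap information criterion of order $k$. The coefficients do not depend on the model, the prior or the score.

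**Theorem 2.1.** *Assume C1 and C2. Let $b\ge n\ge2$ and $1\le k\le n-1$. For every prior and every $P\in\mathcal P$,*
$$|E(\hat\eta_{b,k}-\eta_b)|\le w_b\,e^{-\Lambda_b(k)}.\tag{2.2}$$
*There is also a statistic $H(y)\ge\max_{i\le n}M(y_i)$, not depending on the prior, such that*
$$|\hat\eta_{b,k}|\le H(y),\qquad (EH^2)^{1/2}\le w_b\,e^{\Lambda_n(k)-\Lambda_b(k)}.\tag{2.3}$$

For $b=n$ the exponent in (2.3) vanishes. The coefficients in (2.1) can be exponentially large, but they cancel in the statistic itself as well as in its expectation.

The proof uses three lemmas. The first two establish the bounds for products of functions of modulus one. The third expands a Bayesian score in such products.

Put $m=n-1$ and fix $m$ points. For a symmetric function $F$ of $b$ arguments, let $\mathsf B_jF$ be its average over all $j$-subsets of the points and all resamples of size $b$ from them. Let $\mathsf KF=\sum_{j\le k}c_j\mathsf B_jF$. Then $\hat\eta_{b,k}$ is the average over $i$ of $\mathsf KF$, where $F(x)=u(y_i,\pi_x)$ and the $m$ points are the observations other than $y_i$.

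Define
$$\mathsf A_d=\sum_{i=0}^d(-1)^i\binom di\binom{d+i}i\frac{\mathsf B_{i+1}}{b+1+i}.$$
Induction on $k$ gives
$$\sum_{d=i}^{k-1}(-1)^d(2d+1)\binom di\binom{d+i}i=(-1)^{k-1}k\binom{k-1}i\binom{k+i}i,$$
and therefore
$$\mathsf K=\sum_{d=0}^{k-1}(-1)^d(2d+1)\mathsf A_d.\tag{2.4}$$

For integers $0\le d<a$ put
$$q_d(a)=\prod_{r=1}^d\frac{a-r}{a+r}=\frac{a!\,(a-1)!}{(a+d)!\,(a-1-d)!}.$$
The derivative $\Lambda_a'(r)=\frac12\log\frac{a+r}{a-r}$ is increasing, so comparison of a sum with an integral gives
$$e^{-\Lambda_a(d+1)}\le q_d(a)^{1/2}\le e^{-\Lambda_a(d)}.\tag{2.5}$$

Call $F(x)=\prod_{i=1}^b\chi(x_i)$ a *character* if $\chi$ is measurable and $|\chi|=1$.

**Lemma 2.2.** *If $F$ is a character and the points are independent with any common distribution, then*
$$|E\,\mathsf KF-EF(y_1,\ldots,y_b)|\le(b+1)\,q_k(b+1)^{1/2}.$$

*Proof.* Let $U=\chi(y_1)$ and $z=EU$, so that $EF=z^b$. For $|t|<1$ the function $G(t)=E(1-tU)^{-1}$ has real part greater than $1/2$. Hence $\zeta=1-1/G$ satisfies $|\zeta|<1$, and $\zeta(t)=zt+O(t^2)$. The numbers $\beta_l=[t^b]\zeta^l$ therefore satisfy
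$$|\beta_l|\le1,\qquad\beta_b=z^b,\qquad\beta_l=0\quad(l>b).$$
Summing over multiplicities and using $G=(1-\zeta)^{-1}$, we obtain
$$\binom{b+i}iE\,\mathsf B_{i+1}F=[t^b]G^{i+1}=\sum_{l=0}^b\binom{l+i}i\beta_l.$$
It follows that $E\,\mathsf A_dF=(b+1)^{-1}\sum_l\beta_lR_d(l)$, where
$$R_d(l)=\sum_{i=0}^d(-1)^i\binom di\binom{d+i}i\binom{l+i}i\Big/\binom{b+1+i}i.$$

We identify this polynomial. For $0\le r<d\le b$, Vandermonde's convolution gives
$$\sum_{l=0}^bR_d(l)\binom{b-l+r}r=\frac{b+1}{d!}\sum_{i=0}^d(-1)^i\binom di\frac{(d+i)!}{(i+r+1)!}\frac{(b+i+r+1)!}{(b+i+1)!}.$$
This is zero, being a $d$th difference of a polynomial in $i$ of degree $d-1$. So $R_d$ is orthogonal on $\{0,\ldots,b\}$ to all polynomials of lower degree.

It is therefore a multiple of the discrete Chebyshev polynomial $T_d(l)=d!\,\Delta^d\big[\binom ld\binom{l-b-1}d\big]$ (Szegő, 1975, §2.8). That polynomial has leading coefficient $\binom{2d}d$, and
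$$T_d(b)=\frac{b!}{(b-d)!},\qquad\sum_{l=0}^bT_d(l)^2=\frac{(b+1+d)!}{(2d+1)(b-d)!}.$$
Comparing leading coefficients gives $R_d=(-1)^d\frac{(b+1)!}{(b+1+d)!}T_d$. Consequently
$$\sum_{l=0}^bR_d(l)^2=\frac{(b+1)q_d(b+1)}{2d+1},\qquad 1_{\{l=b\}}=\sum_{d=0}^b(-1)^d\frac{2d+1}{b+1}R_d(l).$$
By (2.4),
$$z^b-E\,\mathsf KF=\sum_{l=0}^b\beta_l\sum_{d=k}^b(-1)^d\frac{2d+1}{b+1}R_d(l).$$
Cauchy-Schwarz and orthogonality bound the squared modulus by $\sum_{d=k}^b(2d+1)q_d(b+1)\le(b+1)^2q_k(b+1)$. □

The last step approximates the indicator of an endpoint by a polynomial of low degree, as in approximate inclusion-exclusion (Linial and Nisan, 1990).

**Lemma 2.3.** *For every character $F$ and any $m$ points,*
$$|\mathsf KF|\le(b+1)^3\{q_{k-1}(b+1)/q_{k-1}(m)\}^{1/2}.$$

*Proof.* Let $v_1,\ldots,v_m$ be the values of $\chi$ at the points. Put $\Psi_i=\binom{b+i}i\mathsf B_{i+1}F$ and $\sigma=b-m+1$. For $0<x<1$ define
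$$Q(x)=\sum_{i=0}^{m-1}\binom{m-1}i(-x)^i\Psi_i=\frac1m\sum_{a=1}^m[t^b]\,\frac1{1-tv_a}\prod_{a'\ne a}\Big(1-\frac x{1-tv_{a'}}\Big).$$
On the circle $|t|=r=\sqrt{1-x}$, each factor of the product has the form $(r^2-tv)/(1-tv)$ and has modulus exactly $r$. The $l$th coefficient of the product is thus at most $r^{m-1-l}$ in modulus. Summing over $l\le b$ gives
$$|Q(x)|\le(b+1)(1-x)^{-\sigma/2}.\tag{2.6}$$

We recover $\mathsf A_dF$ from $Q$. For $d\le m-1$ let
$$V(x)=x^{-d-1}\Big(\frac{d}{dx}\Big)^{m-1-d}\big[x^{m+d}(1-x)^{b-d}\big].$$
Integrate by parts $m-1-d$ times. The boundary terms vanish, and for $0\le i\le m-1$,
$$\int_0^1x^iV(x)\,dx=\frac{(d+i)!\,(b-d)!}{(b+1+i)!}\prod_{h=d+1}^{m-1}(h-i).\tag{2.7}$$
The product equals $(m-1-i)!/(d-i)!$ for $i\le d$ and is zero for $i>d$. Hence
$$\mathsf A_dF=\frac{b!}{(m-1)!\,(b-d)!}\int_0^1V(x)Q(x)\,dx.$$

The function $(1-x)^{-\sigma}V(x)$ is a combination of $x^d,\ldots,x^{m-1}$, in which $x^d$ has coefficient $(m+d)!/(2d+1)!$. So (2.7) also gives
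$$\int_0^1\frac{V(x)^2}{(1-x)^\sigma}dx=\frac{(m+d)!\,(m-1-d)!\,(b-d)!}{(2d+1)\,(b+1+d)!}.$$
By (2.6) and Cauchy-Schwarz,
$$|\mathsf A_dF|^2\le\frac{(b+1)m}{2d+1}\cdot\frac{q_d(b+1)}{q_d(m)}.$$
The last ratio increases with $d$. Substitution in (2.4) proves the lemma. □

For a measurable set $S$ of sample points and a function $F$ on $S^b$, let $\|F\|$ be the infimum of $\sum_r|a_r|$ over all expansions $F=\sum_ra_rF_r$ in countably many characters. This norm is countably subadditive and submultiplicative, and it dominates the supremum norm. The next proof is a quantitative form of the localization argument behind the Wiener-Lévy theorem.

**Lemma 2.4.** *Suppose that for $x\in S$ and $\theta\in\Theta$,*
$$\ell(x,\theta)=\sum_{\nu=1}^Da_\nu(x)e_\nu(\theta)+R(x,\theta),$$
*where the $a_\nu$ are measurable, $|a_\nu|\le1$, $\sum_\nu|e_\nu|\le L$ and $|R|\le1/(8b)$. Then, for every finitely supported prior and every $\tilde x$, the function $F(x)=u(\tilde x,\pi_x)$ satisfies*
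$$\|F\|\le2M(\tilde x)(16bL+3)^D.$$

*Proof.* A periodic function of a real sum $\sum_ia(x_i)$ has norm at most the sum of the moduli of its Fourier coefficients. We use two such functions:

- the triangular wave $\mathrm{tri}_\varepsilon$ of period $4\varepsilon$ that equals the identity on $[-\varepsilon,\varepsilon]$;
- the hat function $(1-|t|)_+$, extended with a long period.

After a translation, each has nonnegative Fourier coefficients. Their coefficient sums are therefore their maxima, $\varepsilon$ and $1$.

Put $h=1/(8L)$ and $X_\nu=\sum_ia_\nu(x_i)$. For $j\in\mathbb Z^D$ let
$$\phi_j=\prod_\nu(1-|X_\nu/h-j_\nu|)_+.$$
Then $\sum_j\phi_j=1$ and $\|\phi_j\|\le1$. At most $(16bL+3)^D$ of these functions are not identically zero.

Wherever $\phi_j\ne0$, we have $\sum_i\ell(x_i,\theta)=h\,j\cdot e(\theta)+\xi_\theta$, with
$$\xi_\theta=\sum_\nu e_\nu(\theta)\,\mathrm{tri}_h(X_\nu-hj_\nu)+\mathrm{tri}_{1/8}\Big(\sum_iR(x_i,\theta)\Big).$$
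This formula defines $\xi_\theta$ on all of $S^b$, and $\|\xi_\theta\|\le1/4$. For any finitely supported probability $\mu$, the function $Z_\mu=\int e^{\xi_\theta}d\mu$ satisfies $\|Z_\mu-1\|\le e^{1/4}-1<1/3$. Power series then give $\|1/Z_\mu\|\le3/2$ and $\|\log Z_\mu\|\le1/2$.

Let $\mu\propto e^{hj\cdot e}\pi$ and $\mu'\propto g(\tilde x|\cdot)\mu$. Wherever $\phi_j\ne0$, the two scores equal
$$Z_\mu^{-1}\int\ell(\tilde x,\theta)e^{\xi_\theta}d\mu\qquad\text{and}\qquad u^P(\tilde x,\mu)+\log Z_{\mu'}-\log Z_\mu.$$
Each has norm at most $2M(\tilde x)$. Multiply by $\phi_j$ and sum over $j$. □

*Proof of Theorem 2.1.* Put $M_0=K(20b)^{1/\gamma}$ and $S=\{M\le M_0\}$. By C2, $P(S^c)\le2e^{-20b}$.

Divide $\Theta$ into cubes of side $1/J$, where $J=\lceil p(8bM_0)^{1/s}\rceil$. On each cube take the Taylor polynomial of $\ell(x,\cdot)$ of degree $s-1$ at a corner. For $x\in S$ the remainder is at most $M_0(p/J)^s\le1/(8b)$. Let the $a_\nu$ be the derivatives at these corners divided by $M_0$. Lemma 2.4 applies with $L=3M_0$ and $D\le(sJ)^p\le Cb^\rho$. Thus $\|F\|\le w_b$ whenever $\tilde x\in S$.

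Apply Lemmas 2.2 and 2.3 term by term, with the test point held fixed, and use (2.5). For finitely supported priors this proves:

(a) the bound (2.2), for any distribution concentrated on $S$;

(b) $|\hat\eta_{b,k}|\le w_be^{\Lambda_n(k)-\Lambda_b(k)}$ whenever all the observations lie in $S$.

Both statements extend to every prior. Indeed, finitely supported priors are weakly dense, and $u(\tilde x,\pi_x)$ is weakly continuous in $\pi$ and bounded in modulus by $M(\tilde x)$.

It remains to remove the truncation. Note that $1+\sum_j|c_j|\le8^b$, and that each moment of $M$ is bounded on $\mathcal P$. Conditionally on $\tilde y,y_1,\ldots,y_b\in S$, these variables are independent with law $P(\cdot|S)$, so (a) applies. By Cauchy-Schwarz, the complementary event contributes at most
$$Cb\,8^be^{-10b}\le C2^{-b}\le Ce^{-\Lambda_b(k)}$$
to the modulus of $E\{\hat\eta_{b,k}-u(\tilde y,\pi_{y_1,\ldots,y_b})\}$. This proves (2.2).

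With $M^*=\max_{i\le n}M(y_i)$, take
$$H=w_be^{\Lambda_n(k)-\Lambda_b(k)}+M^*+8^bM^*1_{\{M^*>M_0\}}.$$
The last term has second moment at most $Cb\,64^be^{-10b}\le C$. Since $\Lambda_n(k)\ge\Lambda_b(k)$, (2.3) follows. □

# 3 The Minimax Bias

## 3.1 Optimality of the criterion

Define
$$\mathcal B(n,b)=\inf_{\hat\eta}\ \sup_\pi\ \sup_{P\in\mathcal P}|E(\hat\eta-\eta_b)|.$$
The infimum is over all integrable criteria. They may be randomized and may depend on the model and the prior in any way.

**Theorem 3.1.** *Assume C1–C3. For either score and all $b\ge n\ge2$,*
$$|\log\mathcal B(n,b)+\Lambda_b(n)|\le Cb^\rho\log b,$$
*and $\hat\eta_{b,n-1}$ attains the upper bound. In particular,*
$$\lim_{n\to\infty}\mathcal B(n,n)^{1/n}=\frac12,\qquad\lim_{n\to\infty}\mathcal B(n,2n)^{1/n}=\frac4{3\sqrt3}.$$

The upper bound also applies to the comparison of fitted models. For $u=u^P$, the chain rule gives
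$$\sum_{b=n}^{n+r-1}\eta_b=E\{\log p(y_{n+1},\ldots,y_{n+r}\mid y)\mid y\},$$
where $p(\cdot\mid y)$ is the joint posterior predictive density. The difference of this quantity between two models is the expected log Bayes factor that $r$ future observations would give to the fitted models. If both models satisfy C1 and C2, summing the criteria estimates it with bias at most $w_{n+r}e^{-\Lambda_{n+r}(n)}$.

For the lower bound we use the truths
$$P_z=\tfrac{1+z}2\delta_{x_0}+\tfrac{1-z}2\delta_{x_1},\qquad-1\le z\le1,$$
which lie in $\mathcal P$ by C3. For a function $f$ on $[-1,1]$ write
$$\langle f\rangle_k=\frac1{2\pi}\int_{-\pi}^{\pi}f(\cos\varphi)\cos k\varphi\,d\varphi.$$

**Lemma 3.2.** *Let $1\le k\le b+1$ with $k\equiv b+1\pmod2$. There is a prior on $\{\theta_0,\theta_1\}$ for which $f(z)=E_{P_z}\eta_b$ satisfies*
$$|\langle f\rangle_k|\ge b^{-C}e^{-\Lambda_{b+1}(k)}.$$

*Proof.* Put $r_j=\ell(x_j,\theta_1)-\ell(x_j,\theta_0)$. After relabelling, $a=r_1-r_0>0$. Let $\mu_c$ be the distribution on $\{\theta_0,\theta_1\}$ with log odds $c$ in favor of $\theta_1$. Under the prior $\mu_{c-br_0}$, the posterior after $b$ observations is $\mu_{c+aX}$, where $X$ counts the occurrences of $x_1$. Let $f_c(z)$ be the corresponding expected score.

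Let $v_j(c)=\partial_cu(x_j,\mu_c)$, and let $\lambda(c)=(1+e^{-c})^{-1}$. Then $v_j=r_j\lambda'$ for $u^A$, and $v_j(c)=\lambda(c+r_j)-\lambda(c)$ for $u^P$. In both cases $|v_j(c)|\le Ce^{-|c|}$.

Set $\omega=\pi/a$ and $\hat v_j=\int e^{-i\omega c}v_j(c)\,dc$. The Fourier transform of $\lambda'$ is $\pi\omega/\sinh\pi\omega$, which is nonzero. The difference $\hat v_1-\hat v_0$ is this number multiplied by $a$ or by $\int_{r_0}^{r_1}e^{i\omega t}dt$. The latter has modulus $2/\omega$, so $\hat v_1\ne\hat v_0$.

Since $Ee^{i\omega aX}=E(-1)^X=z^b$,
$$\int e^{-i\omega c}\,\partial_cf_c(z)\,dc=z^b\Big(\frac{1+z}2\hat v_0+\frac{1-z}2\hat v_1\Big).$$
Put $\Phi(c)=\langle f_c\rangle_k$. By parity $\langle z^b\rangle_k=0$, and hence
$$\Big|\int e^{-i\omega c}\Phi'(c)\,dc\Big|=\frac{|\hat v_0-\hat v_1|}2\,p_k,\qquad p_k=2^{-b-1}\binom{b+1}{(b+1+k)/2}.$$

We have $|\Phi'(c)|\le Ce^{ab-|c|}$ and $p_k\ge2^{-b-1}$. For a large enough constant $C_1$, the range $|c|>C_1b$ therefore contributes at most half of this value. Integration by parts bounds the remaining integral by $(2+2\omega C_1b)\sup_c|\Phi(c)|$. So $|\Phi(c)|\ge p_k/(Cb)$ for some $c$. The standard entropy bound $p_k\ge e^{-\Lambda_{b+1}(k)}/(b+2)$ completes the proof. □

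*Proof of Theorem 3.1.* The upper bound is (2.2) with $k=n-1$.

For the lower bound, choose $k\in\{n+1,n+2\}$ with the parity of $b+1$, and use the prior from Lemma 3.2. The expectation of any criterion under $P_z$ is a polynomial in $z$ of degree at most $n$, so $\langle\cdot\rangle_k$ annihilates it. Its bias is therefore at least $|\langle f\rangle_k|$ in modulus for some $z$.

The two limits follow from $\Lambda_n(n)=n\log2$ and $\Lambda_{2n}(n)=n\log(3\sqrt3/4)$. □

## 3.2 A simple binary example

Let $g(x|\theta)=e^{\theta x}/(2\cosh\theta)$ for $x=\pm1$. Take a prior on $\theta=\pm1$ and the score $u^A$.

First suppose that the truth is the point mass at $1$ and the prior log odds of $\theta=1$ are $-2n$. The posterior mean is $0$ after $n$ observations and $-\tanh1$ after $n-1$. Leave-one-out cross-validation therefore has bias $-\tanh1$ for every $n$. The bias of $\hat\eta_{n,n-1}$ is at most $2^{-n+o(n)}$.

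Next take the uniform prior, which does not depend on $n$. With $z=Ey_1$ and $X=\sum_iy_i$, we have $E\eta_n=zE\tanh X-\log(2\cosh1)$. Moreover,
$$\tanh X=\int_0^\infty\frac{\sin\omega X}{\sinh(\pi\omega/2)}d\omega,\qquad Ee^{i\omega X}=(\cos\omega+iz\sin\omega)^n.$$
These formulas give the coefficient of $z^{n+1}$ in $E\eta_n$.

Every polynomial of degree at most $n$ has an unbiased estimator. By Chebyshev's theorem, the uniform distance from $z^{n+1}$ to these polynomials on $[-1,1]$ is $2^{-n}$. For odd $n$, the smallest worst-case bias for this prior is thus exactly
$$2^{-n}\int_0^\infty\frac{\sin^n\omega}{\sinh(\pi\omega/2)}\,d\omega.$$
By Laplace's method this is asymptotic to a positive constant times $2^{-n}/\sqrt n$. The rate in Theorem 3.1 can therefore be forced by one fixed prior.

# 4 Hierarchical Models

## 4.1 Model evaluation with many small groups

Consider $N$ independent groups. Group $i$ supplies $n$ independent observations $Y_i$ from its own distribution $P_i\in\mathcal P$, and is modelled with its own parameter $\theta_i$.

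The hyperparameter $\psi$ has an arbitrary prior $\Pi$. Given $\psi$, the $\theta_i$ are independent with density $\pi(\theta|\psi)\in[1/B,B]$ relative to an arbitrary probability measure $\pi_0$.

Let $\pi^{(i)}$ be the posterior of $\theta_i$ given the other groups $Y_{-i}$. Updating it by $Y_i$ gives the full posterior of $\theta_i$. Compute $\eta_b$ and $\hat\eta_{b,k}$ for group $i$ with the prior $\pi^{(i)}$, and call the results $\eta^{(i)}$ and $\hat\eta^{(i)}$. The target and the criterion are
$$\bar\eta=\frac1N\sum_i\eta^{(i)},\qquad\hat\eta^{\,\mathrm{hier}}_k=\frac1N\sum_i\hat\eta^{(i)}.$$
For $b=n$, $\bar\eta$ is the realized score of the fitted hierarchical model on new observations from the same groups. For $b>n$, each group in turn is enlarged to size $b$.

Let $l(Y_j,\psi)$ be the log marginal likelihood of group $j$ given $\psi$, and let $Y_j'$ be an independent copy of $Y_j$. Define the effective number of hyperparameters by
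$$\kappa=\frac1N\sum_i\sum_{j\ne i}E\int\{l(Y_j,\psi)-l(Y_j',\psi)\}\,\Pi(d\psi|Y_{-i}).$$
This is the total optimism of posterior averaging at the upper level, the quantity that the PAIC penalty would estimate there. It is zero when $\psi$ is fixed.

Fix $B\ge1$ and $\kappa_0\ge0$. Let $\mathcal R(N,n,b)$ be the minimax root mean squared error for $\bar\eta$, over all such priors and truths with $\kappa\le\kappa_0$.

## 4.2 The minimax error

**Theorem 4.1.** *Assume C1–C3, and let $N\ge1$ and $b\ge n\ge2$. Let $k^*$ be the largest real $k\in[0,n]$ with $\Lambda_n(k)\le\frac12\log N$. Then, for either score,*
$$|\log\mathcal R(N,n,b)+\Lambda_b(k^*)|\le Cb^\rho\log b,$$
*where $C$ may also depend on $B$ and $\kappa_0$. The upper bound is attained by $\hat\eta^{\,\mathrm{hier}}_k$, with $k$ the integer in $[1,n-1]$ nearest to $k^*$.*

In terms of random walks, $k^*$ is the level that $n$ steps exceed with probability about $N^{-1/2}$, capped at $n$. The minimax error is about the probability that $b$ steps exceed the same level.

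**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let $N\to\infty$.*

1. *If $n/\log_2N\to\alpha\in(0,\infty)$, then $\mathcal R(N,n,n)=N^{-\min(\alpha,1/2)+o(1)}$.*
2. *If $b/n\to r\in[1,\infty)$, $\log N=o(n)$ and $n^\rho\log n=o(\log N)$, then $\mathcal R(N,n,b)=N^{-1/(2r)+o(1)}$.*

*Proof.* The first statement follows from $\Lambda_n(k^*)=\min(n\log2,\frac12\log N)$. In the second, $k^*/n\to0$, and $\Lambda_a(k)\sim k^2/(2a)$ as $k/a\to0$. □

The threshold for assessing the fitted model at nearly the rate $N^{-1/2}$ is therefore $\frac12\log_2N$ observations per group. The constant $\frac12$ is the same for every model satisfying C1–C3.

To handle the shared hyperparameter we need one more lemma.

**Lemma 4.3.** *Replace a prior $\pi$ by the prior proportional to $e^{\delta f}\pi$, where $f$ is real, $|f|\le1$ and $\delta\ge0$. Then $\hat\eta_{b,k}$ changes by at most $16bH\delta$, and $\eta_b$ changes by at most $4\delta\,EM$.*

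*Proof.* Consider $e^{\tau f}\pi$ for complex $\tau$ with $|\operatorname{Im}\tau|\le1$. For a finite positive measure $\mu$, the integral $\int e^{\tau f}d\mu$ has argument in $[-1,1]$. Its modulus lies between $\frac12$ and $1$ times $\int e^{f\operatorname{Re}\tau}d\mu$. Both scores therefore extend analytically to this strip, with modulus at most $4M$ at the test point. Cauchy's estimate gives the claim for $\eta_b$.

The criterion is bounded by $4\cdot8^bH$ on the strip, and by $H$ on the real axis because of (2.3). Hadamard's three-lines theorem bounds it by $16H$ for $|\operatorname{Im}\tau|\le1/b$. Its derivative on the real axis is therefore at most $16bH$ in modulus. □

*Proof of Theorem 4.1.*

**Upper bound.** Let $E_i$ denote integration over $Y_i$, and put
$$\xi_i=\hat\eta^{(i)}-\eta^{(i)}-E_i(\hat\eta^{(i)}-\eta^{(i)}).$$
The prior $\pi^{(i)}$ does not depend on $Y_i$. By Theorem 2.1, the subtracted mean is at most $w_be^{-\Lambda_b(k)}$ in modulus. The same theorem gives $E\xi_i^2\le w_bv^2$, where $v=e^{\Lambda_n(k)-\Lambda_b(k)}$.

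Since $E_i\xi_i=0$, for $i\ne j$ we have
$$E\xi_i\xi_j=E(\xi_i-E_j\xi_i)(\xi_j-E_i\xi_j).$$
Let $\xi_i^{(j)}$ be $\xi_i$ with $Y_j$ replaced by $Y_j'$. As in the Efron-Stein argument, it follows that
$$E\Big(\sum_i\xi_i\Big)^2\le\sum_iE\xi_i^2+\frac12\sum_{i\ne j}E(\xi_i-\xi_i^{(j)})^2.\tag{4.1}$$

Let $\tau_{ij}$ be the total variation distance between $\Pi(\cdot|Y_{-i})$ and the same posterior after this replacement. The two densities of $\pi^{(i)}$ differ by at most $B\tau_{ij}$ and are at least $1/B$. Their log ratio is thus at most $B^2\tau_{ij}$ in modulus. Since $\tau_{ij}$ is independent of $Y_i$, Lemma 4.3 gives
$$E(\xi_i-\xi_i^{(j)})^2\le w_bv^2E\tau_{ij}^2.$$

By Pinsker's inequality, $4\tau_{ij}^2$ is at most the symmetrized K-L divergence of the two posteriors of $\psi$. That divergence is the integral of $l(Y_j,\psi)-l(Y_j',\psi)$ against their difference. Exchanging $Y_j$ and $Y_j'$ shows that its expectation is twice the $(i,j)$ summand in the definition of $\kappa$; compare Aminian et al. (2021). Hence $\sum_{i\ne j}E\tau_{ij}^2\le N\kappa/2$.

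By (4.1), the root mean squared error is at most
$$w_be^{-\Lambda_b(k)}\Big\{1+e^{\Lambda_n(k)}\sqrt{(1+\kappa)/N}\Big\}.$$
Since $|k-k^*|\le1$ and $e^{\Lambda_n(k^*)}\le\sqrt N$, the upper bound follows.

**Lower bound.** Let $R$ be the worst-case error of any criterion. We use only priors with $\psi$ fixed, so that $\kappa=0$.

By C3, one of $\theta_0,\theta_1$ has $\ell(x_0,\theta)\ne\ell(x_1,\theta)$. Put the prior at that point and give every group the truth $P_z$. Then $\bar\eta$ is a nonconstant affine function of a Bernoulli mean observed $Nn$ times. The standard minimax bound for that problem gives
$$R\ge C^{-1}(Nn)^{-1/2}.\tag{4.2}$$

Now let $k$ be the least integer exceeding $k^*$ with the parity of $b+1$. Give every group the prior from Lemma 3.2. Draw the truths $P_{\cos\varphi_i}$ independently, with $\varphi_i$ having density $(1+\varepsilon\cos k\varphi)/(2\pi)$ on $[-\pi,\pi]$. We compare $\varepsilon=0$ with $\varepsilon=\varepsilon_1=(2n)^{-1/2}$.

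Put $h_j(\varphi)=\binom nj\sin^{2j}(\varphi/2)\cos^{2n-2j}(\varphi/2)$. A group contains $j$ copies of $x_1$ with probability $p_j'+\varepsilon\delta_j$, where
$$p_j'=4^{-n}\binom{2j}j\binom{2n-2j}{n-j}\ge\frac1{2n},\qquad\delta_j=\frac1{2\pi}\int_{-\pi}^\pi h_j(\varphi)e^{ik\varphi}d\varphi.$$
If $k>n$, every $\delta_j$ is zero. If $k\le n$, shift the contour by $i\tau$ and use $\sum_j|h_j(\varphi+i\tau)|=\cosh^n\tau$. Optimizing over $\tau$ gives
$$\sum_j|\delta_j|\le e^{-\Lambda_n(k)}\le N^{-1/2}.$$
In either case, the likelihood ratio of the full data has second moment, under $\varepsilon=0$, equal to
$$\Big(1+\varepsilon_1^2\sum_j\delta_j^2/p_j'\Big)^N\le e.$$

Under each mixture the $\eta^{(i)}$ are independent, identically distributed and bounded. The criterion is therefore within $R+CN^{-1/2}$ of their mean in $L^2$. The two means differ by $\varepsilon_1\langle f\rangle_k$. A change of measure and Cauchy-Schwarz give
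$$\varepsilon_1|\langle f\rangle_k|\le(1+\sqrt e)(R+CN^{-1/2})\le C\sqrt n\,R,$$
where the last step uses (4.2). Lemma 3.2 and $|k-k^*|\le2$ yield $R\ge b^{-C}e^{-\Lambda_b(k^*)}$. □

# 5 Conclusion and Discussion

## 5.1 Conclusion

Under C1–C3, bias correction for a fitted Bayesian model can reach $2^{-n+o(n)}$ uniformly over priors and truths, and can go no further. The limit is the same for posterior averaging and posterior prediction, and the same for regular and singular models. One rate function describes this limit, its extension to future sample sizes, and the minimax error in the hierarchical models of Section 4.

## 5.2 Discussion

### A single sample

For $b=n$, Theorem 2.1 bounds the root mean square of the criterion by $w_n$, which does not tend to zero. The order $k=n-1$ is optimal for bias, and we do not recommend it for one data set. Theorem 4.1 says which order to use when errors are averaged over groups. The smallest bias attainable by criteria that are also uniformly consistent from one sample is not determined here.

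### Smoothness and plug-in scores

Smoothness enters the upper bounds only through the decomposition in Lemma 2.4. For an exponential family with bounded sufficient statistics and bounded log likelihood, that decomposition is exact with $D$ fixed, and $w_b$ may be replaced by a power of $b$. We do not know whether $\rho<1$ is necessary. The plug-in score at the posterior mode is not covered, since it need not be analytic in the log likelihood.

### Computation

Every posterior in (2.1) is a reweighting of the full posterior, but the exact averages contain exponentially many terms in general. Our theorems concern those exact averages. A Monte Carlo version has the same bias if the sampled scores are evaluated exactly, but need not satisfy the second moment bound.

# Bibliography

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. *Second International Symposium on Information Theory*, 267–281.

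Aminian, G., Bu, Y., Toni, L., Rodrigues, M. and Wornell, G. (2021). An exact characterization of the generalization error for the Gibbs algorithm. *NeurIPS* **34**.

Ando, T. (2007). Bayesian predictive information criterion for the evaluation of hierarchical Bayesian and empirical Bayes models. *Biometrika* **94**, 443–458.

Chen, Y. and Lei, L. (2026). Compound estimation for binomials. arXiv:2512.25042.

Davezies, L., D'Haultfœuille, X. and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

Gelman, A., Hwang, J. and Vehtari, A. (2014). Understanding predictive information criteria for Bayesian models. *Statistics and Computing* **24**, 997–1016.

Iba, Y. and Yano, K. (2022). Posterior covariance information criterion for arbitrary loss functions. arXiv:2206.05887.

Jiao, J., Han, Y. and Weissman, T. (2017). Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

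Konishi, S. and Kitagawa, G. (1996). Generalised information criteria in model selection. *Biometrika* **83**, 875–890.

Konishi, S. and Kitagawa, G. (2003). Asymptotic theory for information criteria in model selection: functional approach. *Journal of Statistical Planning and Inference* **114**, 45–61.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113**, 221–253.

Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica* **10**, 349–365.

Lo, A. Y. (1988). A Bayesian bootstrap for a finite population. *Annals of Statistics* **16**, 1684–1695.

Newman, D. J. and Rivlin, T. J. (1976). Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae* **14**, 451–455.

Rubin, D. B. (1981). The Bayesian bootstrap. *Annals of Statistics* **9**, 130–134.

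Spiegelhalter, D. J., Best, N. G., Carlin, B. P. and van der Linde, A. (2002). Bayesian measures of model complexity and fit. *Journal of the Royal Statistical Society B* **64**, 583–639.

Szegő, G. (1975). *Orthogonal Polynomials*, fourth edition. American Mathematical Society.

Takeuchi, K. (1976). Distributions of information statistics and criteria for adequacy of models (in Japanese). *Mathematical Science* **153**, 12–18.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS* **30**.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML* **36**.

Watanabe, S. (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *Journal of Machine Learning Research* **11**, 3571–3594.

Watanabe, S. (2015). Bayesian cross validation and WAIC for predictive prior design in regular asymptotic theory. arXiv:1503.07970.

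Zhou, S. (2011). *Bayesian Model Selection in terms of Kullback-Leibler discrepancy*. Ph.D. thesis, Columbia University.
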